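# When do minimal subspaces represent a topological tensor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algebraic tensor belongs to the tensor product of its minimal subspaces, and these subspaces are nested along every dimension partition tree. We study when the two properties extend to topological tensors, in terms of the errors of best approximation with tree-based rank $n$. Let $\gamma=|1/2-1/p|$ and let $(\varepsilon_n)$ be positive and non-increasing. In $L^p([0,1]^d)$ with $2<p<\infty$, the properties hold for all tensors with errors $O(\varepsilon_n)$ if and only if $\sum_k(2^{k\gamma}\varepsilon_{2^k})^{-p/(p-1)}=\infty$, whatever the order $d\ge2$ and the tree. For $1\le p<2$ the corresponding condition is sufficient, and it is sharp up to a power of $\log n$. For tensors of order two and any uniform crossnorm, errors $o(n^{-1/2})$ suffice, while errors $O(n^{-1/2})$ in general do not. We also show that a norm not weaker than the injective norm does not ensure the existence of best approximations, even if the completion is a Hilbert space.

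## 1 Introduction

Tensor formats based on subspaces rest on two properties of the minimal subspaces of an algebraic tensor [5, 9]. The tensor lies in the product of its minimal subspaces, and these subspaces are nested along any dimension partition tree $T_D$. Falcó, Hackbusch and Nouy [6] use these properties to represent tensors in tree-based format. They also extend the definition of minimal subspaces to the completion of the tensor space. For a tensor $\mathbf v$ in the completion, the two properties become

$$
\mathbf v\in\overline{{}_a\bigotimes\nolimits_{j\in D}U_j^{\min}(\mathbf v)}\tag{1}
$$

and, for every vertex $\alpha$ with a non-empty set of sons $S(\alpha)$,

$$
U_\alpha^{\min}(\mathbf v)\subset\overline{{}_a\bigotimes\nolimits_{\beta\in S(\alpha)}U_\beta^{\min}(\mathbf v)}.\tag{2}
$$

If (1) fails, no method which builds its basis functions from linear combinations of the fibres of $\mathbf v$ can converge to $\mathbf v$. The problem is discussed in [9, Chapter 6]. A positive answer is known for canonical Hilbert norms and, for uniform crossnorms, under additional assumptions such as complemented minimal subspaces or sufficiently fast low-rank approximation. To our knowledge, the exact range of validity has not been determined in any $L^p$ space with $p\neq2$.

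The main result, Theorem 4, determines this range for $2<p<\infty$ and for continuous functions on a product of Cantor sets. It gives a necessary and sufficient condition on the rate of best approximation, and this condition depends neither on the order nor on the tree. For example, if $2<p<\infty$, the rate $n^{-\gamma}(\log n)^t$ guarantees (1) and (2) exactly when $t\le1-1/p$. For $1\le p<2$ we prove that $\gamma=|1/2-1/p|$ is again the critical exponent, but a logarithmic gap remains between the positive result and the counterexample.

The question is related to the approximation property. For continuous kernels, (1) is essentially one of Grothendieck's forms of the approximation problem [8]. The exponent $1/2$ appears there, up to logarithmic factors, in his trace theorem and in Davie's version [2] of Enflo's counterexample [4]. Counterexamples to (1) with no control of the rate can be derived from subspaces of $\ell^p$ without the approximation property [2, 15]. The number $\gamma$ occurs in the trace theorem of Reinov and Latif [12].

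Our counterexamples start from the Enflo–Davie block matrix, and our estimates use the classical method of change of density. Two further ingredients are needed. For $p>2$, a fixed point argument produces one density for each scale, which gives the exact criterion. For $p<2$, we replace the Enflo–Davie matrix by a sparse matrix which encodes a fast transform. This gives the optimal exponent, and it also shows that the exponent of [12] is optimal for subspaces of $\ell^p$ with $p<2$.

The paper is organised as follows. Section 2 contains the definitions. In Section 3 we estimate the distance from a tensor of order two to the product of its minimal subspaces. Section 4 gives the counterexamples, and Section 5 the results for general trees. In Section 6 we show that the existence theorem for best approximations in [6] needs an additional hypothesis.

## 2 Minimal subspaces in topological tensor spaces

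### 2.1 Preliminary definitions and notations

All spaces are real. Let $D=\{1,\dots,d\}$ with $d\ge2$, and write $\alpha^c=D\setminus\alpha$ and $\Omega_\alpha=\prod_{j\in\alpha}\Omega_j$.

- For $1\le p<\infty$, the $(\Omega_j,\mu_j)$ are $\sigma$-finite measure spaces and $\mathbf V_\alpha=L^p(\Omega_\alpha)$.
- For $p=\infty$, the $\Omega_j$ are compact metric spaces and $\mathbf V_\alpha=C(\Omega_\alpha)$.

We put $\mathbf V_\emptyset=\mathbb R$, $1/p+1/p'=1$ and $\gamma=|1/2-1/p|$. Implied constants never depend on the indices $k$ and $n$.

A *dimension partition tree* $T_D$ has root $D$ and the singletons as leaves. The sons of any other vertex $\alpha$ form a partition $S(\alpha)$ of $\alpha$ into at least two sets.

**Definition 1.** For $\mathbf v\in\mathbf V_D$ and $\emptyset\ne\alpha\subsetneq D$, the *minimal subspace* is

$$
U_\alpha^{\min}(\mathbf v)=\overline{\{(id_\alpha\otimes\varphi)(\mathbf v):\varphi\in\mathbf V_{\alpha^c}^*\}},
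$$

and $U_D^{\min}(\mathbf v)=\operatorname{span}\{\mathbf v\}$.

Product functionals separate the points of $\mathbf V_{\alpha^c}$. By the Hahn–Banach theorem, this space is therefore the closure of the one defined in [6].

Let $E_n^\alpha(\mathbf v)$ be the distance from $\mathbf v$ to the set of sums of $n$ products $f\otimes g$, with $f\in\mathbf V_\alpha$ and $g\in\mathbf V_{\alpha^c}$. Let $\mathcal{FT}_{\le\mathfrak r}$ be the set of algebraic tensors with $\dim U^{\min}_\alpha\le r_\alpha$ for all $\alpha\in T_D$. We write $e_n(\mathbf v)$ for the distance from $\mathbf v$ to this set when all $r_\alpha=n$. Thus $E_n^\alpha(\mathbf v)\le e_n(\mathbf v)$ for $\alpha\in T_D\setminus\{D\}$.

For $d=2$ we write $U_j=U_j^{\min}(\mathbf v)$, $E_n=E_n^{\{1\}}$ and

$$
\delta(\mathbf v)=\operatorname{dist}(\mathbf v,U_1\otimes_aU_2).
$$

These three definitions also make sense in the completion of $V_1\otimes_aV_2$, for Banach spaces $V_j$ and any norm not weaker than the injective norm. By duality, $\delta(\mathbf v)$ is the supremum of $|\langle B,\mathbf v\rangle|$ over all functionals $B$ of norm at most one which vanish on $U_1\otimes_aU_2$.

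**Definition 2.** A non-increasing sequence $\varepsilon_n\ge0$ is *$p$-fast* if

$$
\sum_{k\ge0}\big(2^{k\gamma}\varepsilon_{2^k}\big)^{-p'}=\infty\quad(1<p<\infty),\qquad\liminf_{n\to\infty}n^{1/2}\varepsilon_n=0\quad(p=1,\infty),
$$

with the convention $1/0=\infty$.

For $p<\infty$ this means that $(2^{-k\gamma}/\varepsilon_{2^k})_k\notin\ell^{p'}$. Every such sequence is $2$-fast.

### 2.2 Kernels and densities

A *density* is a strictly positive function with integral one. We regard a kernel on $\Omega_1\times\Omega_2$ as an operator $L^2(\Omega_2)\to L^2(\Omega_1)$. We denote its Schatten norms by $\|\cdot\|_{S_t}$, where $S_\infty$ stands for the operator norm. If the two marginals of a kernel $\rho\ge0$ are bounded by positive functions $a$ and $b$, the Cauchy–Schwarz inequality gives

$$
\|\rho\,(a\otimes b)^{-1/2}\|_{S_\infty}\le1.\tag{3}
$$

## 3 The distance to the product of the minimal subspaces

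In this section $d=2$.

### 3.1 Uniform crossnorms

A crossnorm is *uniform* if $\|(A_1\otimes A_2)\mathbf w\|\le\|A_1\|\|A_2\|\|\mathbf w\|$ for all bounded operators $A_j$ on $V_j$. Such a norm is not weaker than the injective norm. The norm of $C(\Omega_1\times\Omega_2)$ is an example.

**Theorem 1.** *Let $V_1,V_2$ be Banach spaces, and let $\mathbf v$ belong to the completion of $V_1\otimes_aV_2$ for a uniform crossnorm. Then, for all $n\ge1$,*

$$
\delta(\mathbf v)\le(1+\sqrt{6n})\,E_n(\mathbf v).
$$

*Proof.* Let $\|B\|\le1$ and let $B$ vanish on $U_1\otimes_aU_2$. For a tensor $\mathbf u$, define an operator on $V_1$ by

$$
\Theta(\mathbf u)x=(id\otimes B(x\otimes\cdot))(\mathbf u).
$$

Take finitely many $x_l\in V_1$ with weak $\ell^2$ norm at most one, and $\varphi_l\in V_1^*$ with $\sum\|\varphi_l\|^2\le1$. Then $Q=\sum_l\varphi_l(\cdot)x_l$ has norm at most one, and

$$
\sum_l\varphi_l(\Theta(\mathbf u)x_l)=\langle B,(Q\otimes id)\mathbf u\rangle .
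$$

Hence the $2$-summing norm of $\Theta(\mathbf u)$ is at most $\|\mathbf u\|$.

The range of $\Theta(\mathbf v)$ lies in $U_1$. For $x\in U_1$ and $\varphi\in V_1^*$ we have $\varphi(\Theta(\mathbf v)x)=B(x\otimes(\varphi\otimes id)\mathbf v)=0$. Thus $\Theta(\mathbf v)^2=0$.

Let $\mathbf w$ have rank at most $n$, and put $\varepsilon=\|\mathbf v-\mathbf w\|$. We can write $\Theta(\mathbf w)=F_2F_1$ through $\mathbb R^n$, with $\operatorname{tr}(F_1F_2)=\langle B,\mathbf w\rangle$. By Pietsch's factorisation theorem [3, Chapter 2], $\Theta(\mathbf v-\mathbf w)=G_2G_1$ through a Hilbert space $H$, with $\|G_2\|\le1$ and $G_1$ of $2$-summing norm at most $\varepsilon$. In particular, $\|G_1G_2\|_{S_2}\le\varepsilon$. On $H\oplus\mathbb R^n$ consider

$$
N=\begin{pmatrix}G_1\\F_1\end{pmatrix}\begin{pmatrix}G_2&F_2\end{pmatrix}.
$$

The product in the reverse order is $\Theta(\mathbf v)$, so $N^3=0$. Write $N=N_0+N_1$ with $N_0=G_1G_2\oplus0$. Then $N_1$ has rank at most $2n$ and trace $\langle B,\mathbf w\rangle$.

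Let $Q_i$ be the orthogonal projection onto $\ker N^i\ominus\ker N^{i-1}$, for $i=1,2,3$. These projections sum to the identity, and $Q_iNQ_i=0$. So $Q_iN_1Q_i=-Q_iN_0Q_i$, and this operator has rank at most $2n$. Therefore

$$
|\langle B,\mathbf w\rangle|\le\sqrt{2n}\sum_{i=1}^3\|Q_iN_0Q_i\|_{S_2}\le\sqrt{6n}\,\varepsilon .
$$

Since $|\langle B,\mathbf v-\mathbf w\rangle|\le\varepsilon$, the theorem follows. ∎

### 3.2 The spaces $L^p$

**Theorem 2.** *Let $1\le p<\infty$ and $\mathbf v\in L^p(\Omega_1\times\Omega_2)$. If $p=2$, then $\delta(\mathbf v)=0$. If $p\ne2$ and $\delta(\mathbf v)>0$, then*

$$
\Big\|\Big(\frac{2^{-k\gamma}}{E_{2^k}(\mathbf v)}\Big)_{k\ge0}\Big\|_{\ell^{p'}}\le\frac{C_p}{\delta(\mathbf v)},
$$

*where $C_p$ depends only on $p$. In particular, $\delta(\mathbf v)=0$ whenever $(E_n(\mathbf v))$ is $p$-fast.*

The case $p=2$ follows from the singular value decomposition. Let $p\ne2$. Fix $B$ in the unit ball of $L^{p'}$ which vanishes on $U_1\otimes_aU_2$. Fix numbers $\varepsilon_k>E_{2^k}(\mathbf v)$ and tensors $\mathbf w_k$ of rank at most $2^k$ with $\|\mathbf v-\mathbf w_k\|_p\le\varepsilon_k$. We will prove

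$$
\big\|\big(2^{-k\gamma}\varepsilon_k^{-1}\langle B,\mathbf w_k\rangle\big)_k\big\|_{\ell^{p'}}\le C_p.\tag{4}
$$

This is enough. Indeed, $|\langle B,\mathbf v\rangle|\le|\langle B,\mathbf w_k\rangle|+\varepsilon_k$ and $(2^{-k\gamma})\in\ell^{p'}$. We can then take the supremum over $B$ and let $\varepsilon_k$ decrease to $E_{2^k}(\mathbf v)$.

Put $\sigma=1/2-1/p$. Given densities $a$ and $b$, write $\tilde{\mathbf u}=(a\otimes b)^\sigma\mathbf u$ for $\mathbf u\in L^p$, and $\tilde B=(a\otimes b)^{-\sigma}B$.

**Lemma 1.** *Let $\mathbf w$ have rank at most $n$ and let $\mathbf u=\mathbf v-\mathbf w$. Assume that $\tilde{\mathbf w}\in L^2\otimes_aL^2$, and that $|\tilde{\mathbf u}|$ and $|\tilde B|$ are kernels of bounded operators. Then there is $F\in L^2\otimes_aL^2$ of rank at most $2n$ such that*

$$
\langle B,\mathbf w\rangle=\langle\tilde B,F\rangle,\qquad\|F\|_{S_t}\le2\|\tilde{\mathbf u}\|_{S_t}\quad(1\le t\le\infty).
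$$

*Proof.* Let $P$ and $Q$ be the orthogonal projections onto the closed ranges of $\tilde{\mathbf v}$ and $\tilde{\mathbf v}^T$. The functions $h\in L^2$ with $b^\sigma h\in L^{p'}$ are dense in $L^2$, and for these functions $\tilde{\mathbf v}h\in a^\sigma U_1$. The same holds for the transpose, with $b^\sigma U_2$. The bounded bilinear form $\tilde B$ therefore vanishes on $\operatorname{ran}P\times\operatorname{ran}Q$.

Put $F=\tilde{\mathbf w}-P\tilde{\mathbf w}Q$. Then $\langle\tilde B,F\rangle=\langle\tilde B,\tilde{\mathbf w}\rangle=\langle B,\mathbf w\rangle$. Since $P\tilde{\mathbf v}Q=\tilde{\mathbf v}$, we also have $F=P\tilde{\mathbf u}Q-\tilde{\mathbf u}$, which gives the norm estimate. ∎

### 3.3 The case $1\le p<2$

Here $\sigma=-\gamma$ and $\gamma=1/2-1/p'$. The first lemma is a form of Russo's inequality [13].

**Lemma 2.** *If the marginals of $|K|^p$ are bounded by densities $a$ and $b$, then $\|K(a\otimes b)^{-\gamma}\|_{S_{p'}}\le1$.*

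*Proof.* After truncation, apply complex interpolation to the kernels

$$
K_z=\operatorname{sgn}(K)\,|K|^{p(1-z/2)}(a\otimes b)^{-(1-z)/2}.
$$

The operator norm is at most one on $\operatorname{Re}z=0$, by (3). The $S_2$ norm is at most one on $\operatorname{Re}z=1$. Take $z=2/p'$. ∎

**Lemma 3.** *Let $a_i,b_i$ be densities, and let $G_i$ be kernels of rank at most $2^i$ with $\|G_i\|_{S_\infty}\le2^{-i/2}$, for $i\ge0$. Then*

$$
\big\|\big(\langle B,(a_i\otimes b_i)^\gamma G_i\rangle\big)_i\big\|_{\ell^{p'}}\le C\|B\|_{p'} .
$$

*Proof.* For finitely supported $c$, put $\Phi_z(c)=\sum_ic_i(a_i\otimes b_i)^{z/2}G_i$.

If $\operatorname{Re}z=0$, the multipliers preserve singular values. For $i\le j$, the inner product of the $i$-th and $j$-th kernels is then bounded in modulus by $\|G_i\|_{S_1}\|G_j\|_{S_\infty}\le2^{-(j-i)/2}$. Thus $\Phi_z:\ell^2\to L^2$ is uniformly bounded.

If $\operatorname{Re}z=1$, then $\Phi_z:\ell^1\to L^1$ has norm at most one, because $\|G_i\|_2\le1$. Stein's interpolation theorem [14] shows that $\Phi_{2\gamma}:\ell^p\to L^p$ is bounded by an absolute constant. The assertion is the dual statement. ∎

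*Proof of (4) for $p<2$.* Let $\mathbf u_k=\mathbf v-\mathbf w_k$. Choose densities $a_k,b_k$ which dominate the marginals of $\frac12\varepsilon_k^{-p}|\mathbf u_k|^p$. These marginals have integral at most $1/2$. We can therefore also arrange that $a_k$ and $b_k$ dominate a positive multiple of $|f|^p$, for each of the finitely many respective factors $f$ of $\mathbf w_k$.

Then $\tilde{\mathbf w}_k\in L^2\otimes_aL^2$, and $\tilde B\in L^2$ by Hölder's inequality. By Lemma 2, both $\tilde{\mathbf u}_k$ and $|\tilde{\mathbf u}_k|$ have $S_{p'}$ norm at most $2\varepsilon_k$. Lemma 1 gives $F_k$ of rank at most $2^{k+1}$ whose $j$-th singular value is at most $4\varepsilon_kj^{-1/p'}$. Grouping the indices $2^i\le j<2^{i+1}$, we obtain

$$
F_k=4\varepsilon_k\sum_{i=0}^{k+1}2^{i\gamma}G_{k,i},\qquad\operatorname{rank}G_{k,i}\le2^i,\quad\|G_{k,i}\|_{S_\infty}\le2^{-i/2}.
$$

Consequently,

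$$
2^{-k\gamma}\varepsilon_k^{-1}|\langle B,\mathbf w_k\rangle|\le4\sum_{l=-1}^k2^{-l\gamma}\big|\langle B,(a_k\otimes b_k)^\gamma G_{k,k-l}\rangle\big|.
$$

For each fixed $l$, apply Lemma 3 with $i=k-l$. Summing over $l$ gives (4). ∎

### 3.4 The case $2<p<\infty$

Put $q=p'$, so that $\sigma=\gamma=1/q-1/2$. The next lemma shows that a functional must share its norm among the different scales.

**Lemma 4.** *For every $B\in L^q(\Omega_1\times\Omega_2)$ there are densities $a_k,b_k$ and numbers $\theta_k\ge0$, with $\|(\theta_k)\|_{\ell^q}\le C_p\|B\|_q$, such that*

$$
\int|B|\,(a_k\otimes b_k)^{-\gamma}|F|\le2^{k\gamma}\theta_k\|F\|_2\tag{5}
$$

*for all $k\ge0$ and all $F\in L^2\otimes_aL^2$ of rank at most $2^{k+1}$.*

*Proof.* We first treat the case where the $\Omega_j$ have finite measure and $B\ge0$ is a step function on a product of two finite partitions. Let $\|B\|_q=1$, put $\rho=B^q$, and let $a_*,b_*$ be the constant densities. Fix $\lambda>1$ with $\lambda^3<2^{\min(\gamma,1/p)}$, and put $\Lambda=(2\lambda+1)/(\lambda-1)$.

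*Step 1: a fixed point.* Let $\mathcal K$ be the set of sequences $(f_k,g_k)_{k\ge0}$ of step functions on the two partitions such that

$$
f_k\ge\lambda^{-k}a_*,\qquad g_k\ge\lambda^{-k}b_*,\qquad\lambda^{-1}\le\frac{f_{k+1}}{f_k},\frac{g_{k+1}}{g_k}\le\lambda,
$$

$$
\int f_k=\int g_k=:m_k,\qquad\sum_km_k\le\Lambda .
$$

This set is non-empty, convex and compact in the product topology. For an element of $\mathcal K$, put

$$
t_k=2^k\,\frac{f_k\otimes g_k}{m_k},\qquad t_{-1}=0,\qquad\rho_k=\min(\rho,t_k)-\min(\rho,t_{k-1}).
$$

For $k\ge0$ we have $1<2\lambda^{-3}\le t_{k+1}/t_k\le4$, and $t_k\to\infty$ uniformly on $\mathcal K$. Hence $\rho_k\ge0$ and $\rho=\sum_k\rho_k$, with a uniformly bounded number of non-zero terms. Define

$$
f_k'=\lambda^{-k}a_*+\sum_j\lambda^{-|j-k|}\int\rho_j\,d\mu_2,\qquad g_k'=\lambda^{-k}b_*+\sum_j\lambda^{-|j-k|}\int\rho_j\,d\mu_1 .
$$

This is a continuous map of $\mathcal K$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. At this point the marginals of $\rho_j$ are bounded by $f_j$ and $g_j$. Put $a_j=f_j/m_j$ and $b_j=g_j/m_j$, so that $t_j=2^jm_j\,a_j\otimes b_j$.

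*Step 2: two estimates for each layer.* Write $B=\sum_jB_j$ with $B_j=\rho_j\rho^{-1/p}$, taken to be zero where $\rho=0$. Let $K_j=B_j(a_j\otimes b_j)^{-\gamma}$. Since $\rho_j\le\min(\rho,t_j)$, we have $B_j^2\le\rho_j^{1+2\gamma}\le\rho_jt_j^{2\gamma}$. Therefore

$$
\|K_j\|_2\le2^{j\gamma}m_j^{1/q}.\tag{6}
$$

For $j\ge1$, we have $\rho\ge t_{j-1}\ge t_j/4$ wherever $\rho_j>0$. Thus

$$
K_j\le2\,(2^jm_j)^{-1/p}\rho_j\,(a_j\otimes b_j)^{-1/2},
$$

and (3) gives

$$
\|K_j\|_{S_\infty}\le2\cdot2^{-j/p}m_j^{1/q}.\tag{7}
$$

*Step 3: summation.* The definition of $\mathcal K$ gives

$$
B_j(a_k\otimes b_k)^{-\gamma}\le\lambda^{2|j-k|}K_j,\qquad m_j^{1/q}\le\lambda^{|j-k|}m_k^{1/q}.
$$

Let $\|F\|_2\le1$ and $\operatorname{rank}F\le2^{k+1}$. For $j\le k$ we use (6). For $j>k$ we use (7) together with

$$
\int K_j|F|\le\|K_j\|_{S_\infty}\|F\|_{S_1},\qquad\|F\|_{S_1}\le2^{(k+1)/2}.
$$

The first inequality follows from the singular value decomposition of $F$, since $K_j\ge0$. The left side of (5) is then at most

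$$
2^{k\gamma}m_k^{1/q}\Big(\sum_{j\le k}(\lambda^32^{-\gamma})^{k-j}+2^{3/2}\sum_{j>k}(\lambda^32^{-1/p})^{j-k}\Big).
$$

Both series are bounded by the choice of $\lambda$. So (5) holds with $\theta_k=C_pm_k^{1/q}$.

*Step 4: general $B$.* We have $|B|\le\sum_{i\ge1}B^{(i)}$ almost everywhere, for non-negative step functions on rectangles of finite measure with $\|B^{(i)}\|_q\le C4^{-i}\|B\|_q$. Apply the previous steps to each $B^{(i)}$, and extend the resulting densities $a_k^{(i)},b_k^{(i)}$ by zero. Choose densities $a_k,b_k$ on $\Omega_1,\Omega_2$ such that $a_k\ge2^{-i-1}a_k^{(i)}$ and $b_k\ge2^{-i-1}b_k^{(i)}$ for all $i$. Since $2\gamma\le1$, inequality (5) holds with $\theta_k=\sum_i2^{i+1}\theta_k^{(i)}$. This sequence has the required norm. ∎

*Proof of (4) for $p>2$.* Use the densities of Lemma 4. Taking $F$ of rank one in (5) shows that $|\tilde B|$ is a bounded kernel. Hölder's inequality gives $\tilde{\mathbf w}_k\in L^2\otimes_aL^2$ and $\|\tilde{\mathbf v}-\tilde{\mathbf w}_k\|_2\le\varepsilon_k$. By Lemma 1 and (5),

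$$
|\langle B,\mathbf w_k\rangle|\le2\cdot2^{k\gamma}\theta_k\varepsilon_k .
$$

This proves (4) and completes the proof of Theorem 2. ∎

## 4 Tensors which are not represented by their minimal subspaces

### 4.1 A block matrix of square zero

Let $X_k=(\mathbb R^2)^{\otimes k}$ and $H_k=X_k\otimes\mathbb R^3$, for $k\ge0$. Let $H$ be the algebraic orthogonal sum of the $H_k$. Put $h=(1,1,1)/\sqrt3$ and identify $h^\perp$ isometrically with $\mathbb R^2$. This gives isometries

$$
I_k:X_k\to X_k\otimes h\subset H_k,\qquad J_k:X_{k+1}\to X_k\otimes h^\perp\subset H_k .
$$

Following the scheme of [2, 4], define

$$
M=\sum_{k\ge1}2^{-k}(I_k+J_{k-1})(I_k-J_{k-1})^T .
$$

The standard basis of $\mathbb R^3$ splits $H_k$ into three copies of $X_k$. We call them the *components* $c=(k,i)$, $i=1,2,3$, of *level* $k$. We write $c\to c'$, and speak of an *arrow*, if the block $M_{c'c}$ is non-zero. In $X_k$ we group the first factors $\mathbb R^2$ into $\lfloor k/8\rfloor$ copies of $\mathbb R^{256}$.

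**Lemma 5.** *The following statements hold.*

(a) *$M^2=0$.*

(b) *$M_{cc}=0$ for components of level at least one, and $\sum_c\operatorname{tr}M_{cc}=-1$.*

(c) *If $c\to c'$, the levels $k,k'$ differ by at most one. With $m=\lfloor\min(k,k')/8\rfloor$, we have $M_{c'c}=2^{-k}\,id\otimes N$. Here $id$ acts on the first $m$ copies of $\mathbb R^{256}$, and $N$ is a contraction between spaces of dimension at most $256$.*

*Proof.* The ranges of all the $I_k$ and $J_k$ are mutually orthogonal. Hence $(I_k-J_{k-1})^T(I_l+J_{l-1})=0$ for all $k,l$, which gives (a).

For $k\ge1$, the diagonal block of $M$ on $H_k$ is

$$
2^{-k}I_kI_k^T-2^{-k-1}J_kJ_k^T=2^{-k-1}\,id\otimes(3hh^T-id),
$$

and $3hh^T-id$ has zero diagonal. On $H_0$ the block is $-\frac12J_0J_0^T$, whose trace is $-1$. This gives (b).

A block between components of adjacent levels is $2^{-k}$ times a map $x\mapsto x\otimes y$, with $y\in\mathbb R^2$ and $\|y\|\le1$, or $2^{-k}$ times the transpose of such a map. Together with the formulae above, this gives (c). ∎

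We next use a standard family of mutually unbiased bases, defined by quadratic forms (compare [1]). Let $\mathbb F$ be the field with $16$ elements and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be its trace. For a *label* $z\in\mathbb F$, the functions

$$
(\xi,\eta)\mapsto\tfrac1{16}(-1)^{\operatorname{Tr}(z\xi\eta+s\xi+t\eta)},\qquad s,t\in\mathbb F,
$$

form an orthonormal basis of $\mathbb R^{\mathbb F\times\mathbb F}=\mathbb R^{256}$. Summing first over $\xi$ shows that two vectors with different labels have inner product $\pm1/16$.

A word of $\lfloor k/8\rfloor$ labels defines a tensor product basis of $X_k$, with the standard basis in the remaining factors. We identify a basis with the matrix whose columns are its vectors.

To each component $c=(k,i)$ assign two labels $r(c)$ and $s(c)$, which depend only on $i$ and on the parity of $k$. Choose these twelve labels to be distinct. Let $R_c$ and $K_c$ be the bases of the component $c$ defined by the constant words $r(c)$ and $s(c)$, respectively.

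We will use the following observation. Let $L,G$ be matrices with finitely many non-zero entries in each row and column, and assume $L^TGL^T=0$. Let $\omega$ be a positive diagonal matrix such that

$$
A=\omega L\in\ell^p,\qquad B=\omega^{-1}G\in\ell^{p'},\qquad\sum_{i,j}L_{ij}G_{ij}\ne0,\tag{8}
$$

where $p<\infty$ and the norms are entrywise. The minimal subspaces of $A$ are the closed spans of its columns and of its rows. The identity $L^TGL^T=0$ says that $B$ vanishes on their tensor product. Hence $\delta(A)>0$.

Such an example transfers to $L^p([0,1]^2)$. Indeed, normalised indicators of disjoint intervals embed $\ell^p$ isometrically in $L^p([0,1])$, and averaging gives a contractive left inverse.

### 4.2 The case $2<p\le\infty$

Let $R=\bigoplus_cR_c$ and $L=R^TMR$. Then $L^2=0$. The ends of an arrow have different labels $r$, except for loops at level zero. By Lemma 5(c), the entries of the block of an arrow are at most $2^{-k}16^{-m}$ in modulus. Hence

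$$
|L_{ij}|\lesssim2^{-3k/2}\quad\text{for rows }i\text{ of level }k.\tag{9}
$$

There are $3\cdot2^k$ such rows, and each has $O(2^k)$ non-zero entries.

**Proposition 1.** *Let $2<p<\infty$, and let $(\varepsilon_n)$ be positive, non-increasing and not $p$-fast. There is $\mathbf v\in L^p([0,1]^2)$ with $E_n(\mathbf v)=O(\varepsilon_n)$ and $\delta(\mathbf v)>0$.*

*Proof.* The sequence $\tau_k=(2^{k\gamma}\varepsilon_{2^{k+3}})^{-1}$ belongs to $\ell^{p'}$. So does $\theta_k=\sum_{j\le k}2^{-(k-j)\gamma/2}\tau_j$. Take $G=id$, and give the rows of level $k$ the weight $\omega_k=2^{k/p'}/\theta_k$. Denote by $A^{(k)},B^{(k)}$ the parts of $A,B$ formed by these rows. By (9),

$$
\|B^{(k)}\|_{p'}\lesssim\theta_k,\qquad\|A^{(k)}\|_p\lesssim\omega_k2^{-3k/2+2k/p}=2^{-k\gamma}/\theta_k .
$$

For $j\ge k$ we have $\theta_j\ge2^{-(j-k)\gamma/2}\tau_k$. Therefore

$$
\sum_{j\ge k}\|A^{(j)}\|_p\lesssim2^{-k\gamma}/\tau_k=\varepsilon_{2^{k+3}}.
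$$

There are fewer than $2^{k+2}$ rows of level less than $k$. Thus $E_n(A)\lesssim\varepsilon_n$ for $2^{k+2}\le n<2^{k+3}$. Finally, $\langle B,A\rangle=-1$ by Lemma 5(b), so (8) holds. ∎

**Proposition 2.** *Let $\Omega$ be the Cantor set. There is $\mathbf v\in C(\Omega^2)$ with $E_n(\mathbf v)=O(n^{-1/2})$ and $\delta(\mathbf v)>0$.*

*Proof.* Let $\Gamma_k$ be the set of indices of level $k$. Realise $\Omega$ as $\prod_k(\Gamma_k\times\{\pm1\})$, with the uniform product measure $\nu$. For $i\in\Gamma_k$ and $x=(x_l,\epsilon_l)_l\in\Omega$, put

$$
\psi_i(x)=(\#\Gamma_k)^{1/2}\epsilon_k\mathbf 1_{\{x_k=i\}}.
$$

These continuous functions are orthonormal in $L^2(\nu)$. Let

$$
\mathbf v=\sum_k\mathbf v_k,\qquad\mathbf v_k=\sum_{i\in\Gamma_k}\sum_jL_{ij}\,\psi_i\otimes\psi_j .
$$

At any point, at most three terms of $\mathbf v_k$ are non-zero. So $\|\mathbf v_k\|_\infty\lesssim2^{-k/2}$ by (9), while $\operatorname{rank}\mathbf v_k\le3\cdot2^k$. This gives the bound on $E_n$.

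By uniform convergence, $L^2=0$ and Lemma 5(b),

$$
\int\mathbf v(x,t)\mathbf v(t,y)\,d\nu(t)=0,\qquad\int\mathbf v(t,t)\,d\nu(t)=-1 .
$$

The minimal subspaces are the closed spans of the fibres. Integration over the diagonal therefore vanishes on $U_1\otimes_aU_2$, but not on $\mathbf v$. ∎

### 4.3 The case $1\le p<2$

We now need a sparse tensor and a functional with uniformly small entries. We change basis one tensor factor at a time, as in a fast Fourier transform, and record each intermediate result in auxiliary rows and columns. This is a form of Higman's linearisation [10].

**Proposition 3.** *Let $1\le p<2$. There is $\mathbf v\in L^p([0,1]^2)$ with $E_n(\mathbf v)=O(n^{-\gamma}\log^3(n+1))$ and $\delta(\mathbf v)>0$.*

*Proof.* For an arrow $e=(c\to c')$, let $k$ and $m$ be as in Lemma 5(c). For $0\le l\le m$, let $Z_l=Z_l^e$ be the basis of the component $c$ whose first $l$ labels are $r(c')$ and whose other labels are $s(c)$. Thus $Z_0=K_c$.

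The block rows and block columns of $L$ are indexed by the components $c$ and by the pairs $(e,l)$. For each arrow put

$$
\begin{aligned}
L_{(e,0),c}&=2^{-k}id,&L_{(e,l),(e,l)}&=-2^{-k}id&&(0\le l\le m),\\
L_{c',(e,m)}&=R_{c'}^TM_{c'c}Z_m,\qquad&L_{(e,l+1),(e,l)}&=2^{-k}Z_{l+1}^TZ_l&&(0\le l<m).
\end{aligned}
$$

All other blocks are zero.

Attach a vector of $H$ to each row of $L$, and one to each column. These vectors are the columns of matrices $\Phi$ and $\Psi$, respectively, defined by

$$
\Phi_c=R_c,\qquad\Phi_{(e,l)}=2^kM_{c'c}Z_l,\qquad\Psi_c=K_c,\qquad\Psi_{(e,l)}=Z_l .
$$

Since all the bases are orthonormal, block multiplication gives

$$
(\Phi L)_c=MK_c,\qquad(\Phi L)_{(e,l)}=0,\qquad(\Psi L^T)_c=M^TR_c,\qquad(\Psi L^T)_{(e,l)}=0.\tag{10}
$$

The ranges of $M$ and $M^T$ are orthogonal, because $M^2=0$. Hence $G=\Phi^T\Psi$ satisfies

$$
L^TGL^T=(\Phi L)^T(\Psi L^T)=0 .
$$

Each attached vector lies in a single component. We use the level of that component as the level of the row or column. There are $O(N_k)$ rows and columns of level $k$, where $N_k=(k+1)2^k$.

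*The matrix $L$ is sparse.* The matrix $Z_{l+1}^TZ_l$ acts on one factor $\mathbb R^{256}$ only. By Lemma 5(c), the matrix $2^kR_{c'}^TM_{c'c}Z_m$ is the tensor product of an identity and a contraction of bounded size. Each component belongs to a bounded number of arrows. So every row or column of level $k$ has $O(1)$ non-zero entries, all of size $O(2^{-k})$.

*The entries of $G$ are small.* An entry of $G$ vanishes unless its two vectors lie in the same component $c_0$. Let $k\ge1$ be the level of $c_0$. Each vector is a product of basis vectors in at least the first $\lfloor k/8\rfloor-1$ factors $\mathbb R^{256}$, times a vector of norm at most one.

- For the vector from $\Phi$, the labels belong to $\{r(c_0)\}\cup\{s(c):c\to c_0\}$.
- For the vector from $\Psi$, they belong to $\{s(c_0)\}\cup\{r(c'):c_0\to c'\}$.

There is no loop at $c_0$, so these two sets are disjoint. The entries of $G$ at level $k$ are therefore $O(2^{-k/2})$.

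Give the rows of level $k$ the weight $\omega_k=2^{-k/2}((k+1)N_k)^{2/p'}$. Then

$$
\|B^{(k)}\|_{p'}\lesssim(k+1)^{-2/p'},\qquad\|A^{(k)}\|_p\lesssim\omega_k2^{-k}N_k^{1/p}=2^{-k\gamma}(k+1)^{1+3/p'} .
$$

Thus $B\in\ell^{p'}$, also when $p=1$, and $A\in\ell^p$. The sum defining $\langle B,A\rangle$ converges absolutely. Summing it by columns and using (10), we find

$$
\langle B,A\rangle=\sum_c\operatorname{tr}(K_c^TMK_c)=-1 .
$$

So (8) holds. Keeping the $O(N_k)$ rows of level less than $k$ gives

$$
E_n(A)\lesssim n^{-\gamma}(\log(n+1))^{\gamma+1+3/p'},
$$

and $\gamma+1+3/p'=3/2+2/p'<3$. ∎

**Remark 1.** Let $X=U_1^{\min}(A)\subset\ell^p$, and consider $\sum_jB_{\cdot j}|_X\otimes A_{\cdot j}$ in the projective tensor product of $X^*$ and $X$. It induces the zero operator on $X$ and has trace $-1$. At level $k$ it has $O(N_k)$ terms, each of norm $O(2^{-k(1+\gamma)}(k+1)^{1/p'})$. These norms are $s$-summable for every $s>1/(1+\gamma)$. By [12], no such tensor exists on a subspace of $L^p$ when $s=1/(1+\gamma)$. That exponent is therefore optimal for subspaces of $\ell^p$ with $1\le p<2$.

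## 5 Topological tensors in the tree-based format

We return to an arbitrary order $d\ge2$ and an arbitrary tree $T_D$.

**Theorem 3.** *Let $1\le p\le\infty$ and $\mathbf v\in\mathbf V_D$, and let $\alpha$ be a vertex which is not a leaf. Assume that $(E_n^\beta(\mathbf v))_n$ is $p$-fast for all sons $\beta$ of $\alpha$, with at most one exception. Then (2) holds at $\alpha$.*

*Proof.* Enumerate the sons as $\beta_0,\dots,\beta_m$, with the possible exception first. Put

$$
\alpha_i=\beta_0\cup\dots\cup\beta_i,\qquad W_i=\overline{U_{\beta_0}^{\min}(\mathbf v)\otimes_a\dots\otimes_aU_{\beta_i}^{\min}(\mathbf v)} .
$$

We prove by induction that

$$
\mathbf v\in\overline{W_i\otimes_a\mathbf V_{\alpha_i^c}}.\tag{11}
$$

For $i=0$, approximate $\mathbf v$ by tensors $(id_{\beta_0}\otimes P)\mathbf v$ with $P$ of finite rank. One can use averaging operators if $p<\infty$, and interpolation with partitions of unity if $p=\infty$. These tensors belong to $W_0\otimes_a\mathbf V_{\beta_0^c}$.

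Assume (11) for $i-1$. Contracting with functionals on $\mathbf V_{\beta_i}$ gives

$$
U_{\beta_i^c}^{\min}(\mathbf v)\subset\overline{W_{i-1}\otimes_a\mathbf V_{\alpha_i^c}} .
$$

Apply Theorem 2, or Theorem 1 if $p=\infty$, to the partition $\{\beta_i,\beta_i^c\}$. It shows that $\mathbf v$ lies in the closure of $U_{\beta_i}^{\min}(\mathbf v)\otimes_aU_{\beta_i^c}^{\min}(\mathbf v)$. This proves (11) for $i$.

Finally, contract (11) for $i=m$ with functionals on $\mathbf V_{\alpha^c}$. We obtain $U_\alpha^{\min}(\mathbf v)\subset W_m$. ∎

**Example 1.** Let $1<p<\infty$, and let $\mathbf v\in L^p([0,1]^d)$ have $L^p$ modulus of continuity $O(t^\gamma)$ in each variable. Piecewise constant approximation in one variable gives $E_n^{\{j\}}(\mathbf v)=O(n^{-\gamma})$. Theorem 3 for the Tucker tree then gives (1).

We can now state the main result.

**Theorem 4.** *Let $T_D$ be any dimension partition tree with $d\ge2$. Let $\mathbf V_D=L^p([0,1]^d)$ if $1\le p<\infty$, and $\mathbf V_D=C(\Omega^d)$, with $\Omega$ the Cantor set, if $p=\infty$. For a positive non-increasing sequence $(\varepsilon_n)$, consider the following statements.*

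(a) *The sequence $(\varepsilon_n)$ is $p$-fast.*

(b) *Every $\mathbf v\in\mathbf V_D$ with $e_n(\mathbf v)=O(\varepsilon_n)$ satisfies (2) at all vertices which are not leaves.*

(c) *Every $\mathbf v\in\mathbf V_D$ with $e_n(\mathbf v)=O(\varepsilon_n)$ satisfies (1).*

*Then (a) implies (b), and (b) implies (c). If $2\le p\le\infty$, the three statements are equivalent. If $1\le p<2$, there is a tensor with $e_n(\mathbf v)=O(n^{-\gamma}\log^3(n+1))$ for which (1) fails.*

*Proof.* Theorem 3 shows that (a) implies (b), because $E_n^\beta\le e_n$. Applying (2) from the root to the leaves shows that (b) implies (c). For $p=2$, statement (a) always holds.

For the remaining assertions, take the bivariate function $\mathbf u$ of Proposition 1, 2 or 3, according to the value of $p$. Note that a positive sequence which is not $\infty$-fast is bounded below by a positive multiple of $n^{-1/2}$. Put

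$$
\mathbf v(x_1,\dots,x_d)=\mathbf u(x_1,x_2).
$$

An approximation of $\mathbf u$ of rank $n$ gives an approximation of $\mathbf v$ whose ranks are at most $n$ at every vertex. Hence $e_n(\mathbf v)\le E_n(\mathbf u)$.

The first two minimal subspaces of $\mathbf v$ are those of $\mathbf u$, and the others consist of constants. So (1) for $\mathbf v$ would imply $\delta(\mathbf u)=0$, which is false. ∎

## 6 On the best approximation in $\mathcal{FT}_{\le\mathfrak r}$

The last theorem of [6] asserts that $\mathcal{FT}_{\le\mathfrak r}$ is weakly closed, and contains a best approximation of every tensor. Its hypotheses are that the completion is reflexive and that the norm at each vertex is not weaker than the injective norm. The argument needs (1) for tensors whose minimal subspaces are finite-dimensional. The next example shows that this can fail, and that the theorem does not hold as stated.

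**Proposition 4.** *There is a Hilbert norm on $\ell^2\otimes_a\ell^2$, not weaker than the injective norm and making the tensor product continuous, with the following property. The completion contains a tensor $\mathbf v\neq0$ with $U_1=U_2=\{0\}$ which has no best approximation of rank at most $r$, for any $r\ge1$.*

*Proof.* Let $K=\operatorname{diag}(i/(i+1))_{i\ge1}$, and put

$$
\tau(\mathbf u)=\operatorname{tr}(K\mathbf u),\qquad\|\mathbf u\|^2=\|\mathbf u\|_{S_2}^2+\tau(\mathbf u)^2 .
$$

This norm dominates the injective norm, and $\|x\otimes y\|\le\sqrt2\|x\|\|y\|$. Since $\tau$ is discontinuous for the $S_2$ norm, the completion is $S_2\oplus\mathbb R$. All product functionals vanish on $\mathbf v=(0,1)$, so its minimal subspaces are zero.

Let $\mathbf u\ne0$ have rank at most $r$, and let $P$ be the orthogonal projection onto its range. Then

$$
|\tau(\mathbf u)|\le\|KP\|_{S_2}\|\mathbf u\|_{S_2}<\sqrt r\,\|\mathbf u\|_{S_2},
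$$

and hence

$$
\|\mathbf v-\mathbf u\|^2>\frac{\tau(\mathbf u)^2}r+(1-\tau(\mathbf u))^2\ge\frac1{1+r}.
$$

Also $\|\mathbf v\|^2=1>1/(1+r)$. On the other hand, let $(x_i)$ be the unit vector basis and $\mathbf u_m=(1+r)^{-1}\sum_{i=m+1}^{m+r}x_i\otimes x_i$. Then $\|\mathbf v-\mathbf u_m\|^2\to1/(1+r)$. ∎

A separation hypothesis repairs the statement. Hypotheses of this kind appear for the projective norm in [7, 11], and the argument is essentially that of [5].

**Proposition 5.** *Let the $V_j$ be Banach spaces, and let the norm on their algebraic tensor product be not weaker than the injective norm. Assume that the functionals $\varphi_1\otimes\dots\otimes\varphi_d$, with $\varphi_j\in V_j^*$, separate the points of the completion. Then $\mathcal{FT}_{\le\mathfrak r}$ is weakly closed. If the completion is reflexive, every tensor has a best approximation in this set.*

*Proof.* Let $\mathbf v$ belong to the weak closure, and let $\alpha\in T_D\setminus\{D\}$. Take product functionals $\phi_a$ on $\alpha$ and $\psi_b$ on $\alpha^c$, for $1\le a,b\le r_\alpha+1$. By weak continuity,

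$$
\det\big((\phi_a\otimes\psi_b)(\mathbf v)\big)_{a,b}=0 .
$$

In particular, the contractions of $\mathbf v$ with product functionals in all variables but the $j$-th span a subspace of $V_j$ of dimension at most $r_{\{j\}}$. Let $P_j$ be a bounded projection onto this subspace.

The algebraic tensor $(P_1\otimes\dots\otimes P_d)\mathbf v$ agrees with $\mathbf v$ on every product functional, since each $\varphi_j$ can be replaced in turn by $\varphi_j\circ P_j$. By the separation hypothesis, $\mathbf v$ is algebraic. The vanishing determinants now give $\mathbf v\in\mathcal{FT}_{\le\mathfrak r}$. The last assertion follows from weak compactness and the weak lower semicontinuity of the norm. ∎

The separation hypothesis holds in $L^p$. Thus in $L^p([0,1]^d)$, with $1<p<\infty$ and $p\ne2$, best approximations of bounded tree-based rank always exist, although by Theorem 4 a tensor need not be approximable within the product of its own minimal subspaces.
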